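# Confounded Logistic Contextual Bandits: The Minimax Price of a Dominant Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits with binary rewards whose log-odds equal $x^\top\Theta a+\phi(x)$. The treatment effect $\Theta\in\mathbb R^{d_x\times d_a}$ has $d=d_xd_a$ parameters. The action-independent confounder $\phi$ is an unknown function bounded by $M$, with no smoothness assumed. When a confounder is added to a linear reward, the number of actions $N$ enters the optimal regret only through a logarithm. We show that this fails inside the logistic link.

Let $K=\min\{N,d_a\}$. For every $\epsilon\in(0,1/2)$, each policy has worst-case regret at least $K^{1/2-\epsilon}\sqrt{dT}$, provided that $K\ge C_\epsilon$, $M\ge C_\epsilon\log K$ and $T\ge d^2K^{C_\epsilon}$. The hard environments are stochastic: users and their personalized action sets are i.i.d. from a known distribution, and $\phi$ does not change over time. We also prove a nearly matching upper bound of $O(\sqrt{KdT}\log T)$ for confounders of any size, through a policy that need not be computationally efficient. In particular, when $d_x=1$, having $d$ actions is already almost as hard as having exponentially many. The lower bound combines sets without arithmetic progressions with a sign-constrained moment-matching construction.

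## 1 Introduction

Personalized services often learn from binary outcomes, such as whether a user clicks or a patient responds. Much of the variation in these outcomes reflects who the user is, and only a small part reflects the chosen action. Semiparametric bandits capture this by modeling the treatment effect and leaving the user's baseline unrestricted (Greenewald et al., 2017; Krishnamurthy et al., 2018).

Anonymous (2026) studies the case in which the baseline dominates, with mean reward $x^\top\Theta a+\phi(x)$. That paper proves regret $\tilde O(d\sqrt{T\log N})$ for an orthogonalized Thompson sampling algorithm, and a lower bound of $\Omega(\sqrt{dT\log N})$. It asks whether the $\sqrt d$ gap can be closed, and whether the theory extends to generalized linear rewards.

One might expect $\tilde O(\sqrt{dT\log N})$ to answer both questions. Under standard conditions, this rate is attainable with a link and no confounder (Li et al., 2017). It is also attainable with a confounder and no link (Kim et al., 2025; see also Proposition 3.1). Moreover, a baseline inside an increasing link never changes the ranking of the actions. This raises the following question: *does a linear treatment effect still let the agent share information across actions when a dominant confounder acts inside the link?* We show that, in the worst case and for $N\le d_a$, almost none of this benefit survives.

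**Our contributions.** Write $K=\min\{N,d_a\}$. Our main result (Theorem 3.3) is a regret lower bound of $K^{1/2-\epsilon}\sqrt{dT}$ for the logistic link, valid for large $K$ and every horizon $T\ge d^2K^{C_\epsilon}$. It uses i.i.d. users, action sets that depend on the user, and a fixed, nonsmooth confounder of size $O_\epsilon(\log K)$. For $N\le d_a$, the bound nearly equals the regret of EXP4, whose reward estimates treat the actions as unrelated. For $d_x=1$ and $N=d$, it reads $d^{1-\epsilon}\sqrt T$. Thus the $\sqrt d$ gap can be closed in the additive model, but is essentially unavoidable in its logistic extension.

Theorem 3.2 gives an information-theoretic upper bound of $O(\sqrt{KdT}\log T)$, even against adaptive and unbounded confounders. In the regime of the lower bound, this determines the minimax regret up to a factor $O(K^\epsilon\log T)$.

The same construction limits causal inference. For $d_x=1$, $N\ge d$ and small $\delta$, merely detecting an average uplift of $\delta$ requires $d^{2-\epsilon}/\delta^2$ adaptive observations in the worst case (Corollary 3.5).

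## 2 Preliminaries

At each time $t\in[T]$, the agent observes a context $x_t\in\mathbb R^{d_x}$ and a list $\mathcal A_t$ of $N$ action embeddings in $\mathbb R^{d_a}$. Repeated embeddings are allowed. The agent chooses $a_t\in\mathcal A_t$, possibly at random, and observes

$$r_t\sim\mathrm{Bernoulli}\big(g(x_t^\top\Theta a_t+\phi_t)\big),\qquad g(u)=\frac1{1+e^{-u}}.\tag{1}$$

The confounder $\phi_t$ is unobserved and is determined before $a_t$.

**Assumption 2.1 (Stochastic environment).** The pairs $(x_t,\mathcal A_t)$ are i.i.d., and $\phi_t=\phi(x_t)$ for a fixed function with $|\phi|\le M$. The action set may depend on the context.

**Example 2.2 (Online recommendation).** A retrieval system proposes $N$ items for each user. Some users click on almost anything ($\phi\gg0$), some almost never click ($\phi\ll0$), and the others are sensitive to the recommendation. All users rank items by the same bilinear score, but the platform does not know which users are sensitive.

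**Assumption 2.3 (Bounded treatment effect).** We have $\|\Theta\|_F\le1$, $\|x_t\|_2\le1$, and $\|a\|_2\le1$ for all $a\in\mathcal A_t$.

Performance is measured by

$$\mathrm{Regret}_T=\sum_{t=1}^T\Big[\max_{a\in\mathcal A_t}g(x_t^\top\Theta a+\phi_t)-g(x_t^\top\Theta a_t+\phi_t)\Big].$$

The maximizing action does not depend on $\phi_t$.

### 2.1 Related works

The closest works are Anonymous (2026) and Krishnamurthy et al. (2018). The latter obtains $\tilde O(d\sqrt T)$ regret under adversarial additive confounding. Kim et al. (2025) obtain $\tilde O(\sqrt{dT\log N})$ for a fixed action set. Lin et al. (2023) place a nonparametric baseline inside a link, and study asymptotic inference rather than regret.

Without confounding, Li et al. (2017) obtain $\tilde O(\sqrt{dT\log N})$ for generalized linear rewards with nondegenerate i.i.d. contexts. Kang et al. (2026) allow an unknown link that is common to all rounds. Diakonikolas et al. (2024) study efficient algorithms when rewards are only assumed to respect a linear ranking.

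Other lower bounds for many actions use unstructured reward classes (Agarwal et al., 2012), steep logistic links (Dong et al., 2019), or adaptively chosen action sets (Jin, 2026). Ours has a linear score of magnitude at most one and i.i.d. action sets. To our knowledge, no lower bound polynomial in $N$ was known for this setting.

Two ingredients of our construction come from other fields. The first is the induced-matching structure that Ruzsa & Szemerédi (1978) built from the sets of Behrend (1946). The second is a dual witness for a function of ODD-MAX-BIT type (Beigel, 1994), in the spirit of Thaler (2016), with interpolation nodes modeled on Špalek (2008). Hiding correlations by attenuating a signal is also the idea behind *computational* lower bounds for Massart noise (Chen et al., 2020; Diakonikolas & Kane, 2022). Our lower bound is statistical, so the hidden parameter must carry almost as much entropy as the dimension allows.

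The upper bound uses minimax duality (Bubeck et al., 2015) and the information argument of Russo & Van Roy (2016), in the offset form of Foster et al. (2021). Its comparison of nearly tied actions is inspired by Kane et al. (2017).

## 3 Confounded logistic contextual bandit learning

### 3.1 What orthogonalization leaves behind

In the additive model, randomizing between two actions turns the confounder into mean-zero noise. A routine combination with the layering method of Auer (2002) and Chu et al. (2011) gives the following benchmark, proved in Appendix C.3.

**Proposition 3.1.** *Suppose Assumptions 2.1 and 2.3 hold, but rewards are $r_t=x_t^\top\Theta a_t+\phi(x_t)+\zeta_t$, with independent centered $\sigma^2$-sub-Gaussian noise. For $T\ge2$, some policy has expected regret $O\big((1+M+\sigma)\sqrt{dT\log(NT)}\,\log T\big)$ in this model.*

Under (1), a small treatment effect $u$ produces a mean reward of about $g(\phi)+g'(\phi)u$. Centering removes $g(\phi)$, but the unknown positive factor $g'(\phi)$ remains. The rest of the paper determines its cost.

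### 3.2 A regret upper bound

**Theorem 3.2.** *Suppose Assumption 2.3 holds and $T\ge2$. There is a policy for model (1) with*

$$\mathbb E[\mathrm{Regret}_T]\le C\sqrt{\min\{N,d_a\}\,dT}\,\log T,$$

*where $C$ is universal. This holds even if an adaptive adversary chooses $(x_t,\mathcal A_t,\phi_t)$, with no bound on $\phi_t$.*

For $N\le d_a$, this rate also follows from running EXP4 (Auer et al., 2002) on a net of parameters. For larger $N$, we group actions by predicted reward and apply an optimal design to differences within groups. The policy comes from a minimax argument, and we make no claim about its running time. The proof is in Appendix C.

### 3.3 A regret lower bound

**Theorem 3.3 (Main result).** *For every $\epsilon\in(0,1/2)$ there is a constant $C_\epsilon$ with the following property. Let $K$ be an integer such that*

$$C_\epsilon\le K\le\min\{N,d_a\},\qquad M\ge C_\epsilon\log K,\qquad T\ge d^2K^{C_\epsilon}.$$

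*There is a distribution of $(x_t,\mathcal A_t)$ such that, for every policy, some $(\Theta,\phi)$ satisfying Assumptions 2.1 and 2.3 gives*

$$\mathbb E[\mathrm{Regret}_T]\ge K^{1/2-\epsilon}\sqrt{dT}$$

*in model (1). The policy may know this distribution.*

Taking $K=\min\{N,d_a\}$ nearly matches Theorem 3.2. Taking $K=\lfloor e^{M/C_\epsilon}\rfloor$, when $N$, $d_a$ and $T$ permit, gives a lower bound that grows exponentially with the strength of the confounder. The dependence on $M$ in Proposition 3.1 is linear.

The proof, in Appendix D, has three steps.

1. *One informative action.* A hidden label $W$ determines the support of $\Theta$. A progression-free set ensures that, whenever action $W$ has a nonzero embedding, all other actions have zero effect. In all other rounds the confounder saturates the link. The geometry allows the support to contain almost as many unknowns as there are coordinates, even though there are many candidates for $W$.

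2. *No useful partial knowledge.* The effect of action $W$ is a sum of a few randomly selected unknowns. The confounder cannot change its sign. It can, however, change its size so that the reward is almost uncorrelated with any small subset of the summands.

3. *Adaptivity does not help.* Action $W$ looks like a fair coin until it has been played almost long enough to learn all the unknowns. The agent must pay this cost for each candidate label.

Only the attenuation of the effect matters in this argument.

**Corollary 3.4.** *Under the same conditions on $K$ and $T$, the bound of Theorem 3.3 holds for rewards in $\{-1,1\}$ with mean $\psi(x_t)\,x_t^\top\Theta a_t$, where $\psi$ is a fixed unknown function with values in $[0,1]$.*

Finally, define the *uplift* of an environment in model (1) as $\mathbb E[\max_{a\in\mathcal A}g(x^\top\Theta a+\phi(x))-g(\phi(x))]$.

**Corollary 3.5.** *For every $\epsilon\in(0,1/2)$ there is $C_\epsilon$ such that the following holds under Assumptions 2.1 and 2.3. Let $d_x=1$, $N\ge d\ge C_\epsilon$, $M\ge C_\epsilon\log d$ and $0<\delta\le d^{-C_\epsilon}$. Suppose an adaptive experiment of fixed length distinguishes $\Theta=0$ from uplift at least $\delta$, with both worst-case error probabilities at most $1/3$. Then it uses more than $d^{2-\epsilon}/\delta^2$ rounds.*

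## A Notation

We write $[n]=\{1,\dots,n\}$ and identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. Standard basis vectors are $\mathbf e_i$, and total variation distance is $\mathrm{TV}$. For a function $X$ on a finite set, $\|X\|_R$ is its $L^R$ norm under the uniform distribution. Norms of contexts and embeddings are Euclidean.

## B Conclusion

A dominant action-independent confounder costs a factor linear in its size when it is added to the reward. Inside the logistic link, a confounder of logarithmic size can cost almost $\sqrt{\min\{N,d_a\}}$, even in a stochastic environment.

Our lower bound uses a confounder that is nonsmooth and grows with $\log K$, and action sets that depend on the user. It does not determine the rate for constant $M$, for smooth $\phi$, or for one catalog shared by all users. We also do not know whether the factor $K^\epsilon$ can be removed.

## C Deferred proofs of the regret upper bounds

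### C.1 Exploration in one round

Fix embeddings $a^1,\dots,a^N$. Set $\kappa=e^2$ and $\Gamma=\min\{\sqrt N,9\kappa\sqrt{d_a}\}$. Call $f\in[0,1]^N$ *admissible* if some $v\in\mathbb R^{d_a}$ satisfies

$$|v^\top(a^i-a^j)|\le|f_i-f_j|\le\kappa|v^\top(a^i-a^j)|\quad\text{for all }i,j.$$

**Lemma C.1.** *Let $\bar f\in[0,1]^N$ and $\eta>0$, and let $J\ge0$ be an integer with $2^J\eta\ge1$. There is a distribution $\pi$ on $[N]$ such that every admissible $f$ satisfies*

$$\max_jf_j-\mathbb E_\pi f\le\frac{(J+3)\eta}2+\frac{3\Gamma^2}\eta\,\mathbb E_\pi(f-\bar f)^2.$$

*Proof.* Write $\rho=f-\bar f$. For $0\le l\le J$, let $\eta_l=2^l\eta$ and $S_l=\{j:\max\bar f-\bar f_j\le\eta_l\}$. We first construct a distribution $\pi^l$ on $S_l$, independent of $f$, such that

$$\rho_j\le\eta_l/4+\Gamma E_l\quad\text{for all }j\in S_l,\qquad\text{where }E_l^2=\mathbb E_{\pi^l}\rho^2.\tag{2}$$

If $\Gamma=\sqrt N$, the uniform distribution works.

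Otherwise, split $S_l$ into at most $Q=\lceil8\kappa\sqrt{d_a}\rceil$ groups, within each of which $\bar f$ varies by at most $\eta_l/Q$. Choose a representative of each group. Let $j'$ be the representative for $j$, and put $z_j=a^j-a^{j'}$. Let $\lambda$ be the design of Lemma F.3 for these vectors. Define $\pi^l$ as the equal mixture of $\lambda$, its image under $j\mapsto j'$, and the uniform distribution on representatives.

Admissibility gives $|v^\top z_i|\le\eta_l/Q+|\rho_i|+|\rho_{i'}|$. Hence, for $j\in S_l$,

$$|f_j-f_{j'}|\le\kappa\sqrt{d_a}\,\big(\mathbb E_{i\sim\lambda}(v^\top z_i)^2\big)^{1/2}\le\kappa\sqrt{d_a}\,(\eta_l/Q+2\sqrt3E_l).$$

Also $|\rho_{j'}|\le\sqrt{3Q}E_l$ and $\rho_j\le|f_j-f_{j'}|+|\rho_{j'}|+\eta_l/Q$. These imply (2), because $(\kappa\sqrt{d_a}+1)/Q\le1/4$ and $2\sqrt3\kappa\sqrt{d_a}+\sqrt{3Q}\le9\kappa\sqrt{d_a}$.

Let $\pi$ give weight $2^{-l-1}$ to $\pi^l$, and the remaining weight to a maximizer of $\bar f$. Put $E^2=\mathbb E_\pi\rho^2$, so that $E_l^2\le2\eta_lE^2/\eta$. Then

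$$\max\bar f-\mathbb E_\pi f\le\frac{(J+1)\eta}2+E\le\frac{(J+2)\eta}2+\frac{E^2}{2\eta}.$$

Let $j$ maximize $f$, and take the smallest $l$ with $j\in S_l$. Then $\bar f_j\le\max\bar f-\eta_l/2+\eta/2$. By (2),

$$f_j-\max\bar f\le\frac\eta2-\frac{\eta_l}4+\Gamma E\sqrt{2\eta_l/\eta}\le\frac\eta2+\frac{2\Gamma^2E^2}\eta.$$

Adding the last two displays proves the lemma. ∎

### C.2 Putting everything together

*Proof of Theorem 3.2.* Round $\Theta$, the contexts and the embeddings to $T^{-2}$-nets of their unit balls. The net for $\Theta$ can be taken to have at most $(3T^2)^d$ elements. Round $\phi_t$ to a finite set that approximates $g(\phi_t+u)$ within $T^{-2}$ for all $|u|\le1$. Such a set exists because $g$ is Lipschitz and has limits at $\pm\infty$.

Every mean reward changes by at most $2T^{-2}$. For a policy that rounds its inputs, the original and rounded interactions can therefore be coupled to agree with probability at least $1-2/T$. Their expected regrets differ by $O(1)$.

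The rounded interaction is a finite zero-sum game. By the minimax theorem, it suffices to bound the regret of a policy that knows the adversary's mixed strategy.

Let $\mathcal F_t$ contain the past observations and $(x_t,\mathcal A_t)$. Define

$$f_{t,j}=\mathbb E[g(x_t^\top\Theta a_t^j+\phi_t)\mid\mathcal F_t,\Theta],\qquad\bar f_t=\mathbb E[f_t\mid\mathcal F_t].$$

Since $|g''|\le g'$, the derivative of $u\mapsto\mathbb E[g(u+\phi_t)\mid\mathcal F_t,\Theta]$ varies by a factor of at most $e^2$ on $[-1,1]$. Thus $f_t$ is admissible, with $v$ a multiple of $\Theta^\top x_t$.

Draw the action index $j_t$ from the distribution $\pi_t$ that Lemma C.1 assigns to $\bar f_t$. The best action does not depend on $\phi_t$, so the expected regret in this round is $\mathbb E[\max_jf_{t,j}-\mathbb E_{\pi_t}f_t]$. Given $\mathcal F_t$, the index $j_t$ is independent of $(\Theta,\phi_t)$. Pinsker's inequality and the chain rule for mutual information give

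$$2\sum_t\mathbb E\,\mathbb E_{\pi_t}(f_t-\bar f_t)^2\le\sum_tI(\Theta;r_t\mid\mathcal F_t,j_t)\le d\log(3T^2).$$

Sum the inequality of Lemma C.1 over $t$, with $\eta=\Gamma\sqrt{d/T}$ and $J=\lceil\log_2T\rceil$. ∎

### C.3 Deferred proof of Proposition 3.1

Use features $z=a\otimes x_t$ and let $\theta=\mathrm{vec}(\Theta)$. Put $\alpha=C(1+M+\sigma)\sqrt{\log(NT)}$. Each layer $l=1,\dots,\lceil\log_2T\rceil$ keeps its own ridge estimate, with Gram matrix $V_l$ initialized to $I$.

Each round starts in layer 1 with all actions. In layer $l$, there are two cases.

- If a surviving pair satisfies $\alpha\|z-z'\|_{V_l^{-1}}>2^{-l}$, draw a fair sign $\varsigma$. Play $z$ if $\varsigma=1$ and $z'$ otherwise. Give the sample $(z-z',2\varsigma r_t)$ to layer $l$ only.
- Otherwise, discard the actions whose estimates are more than $2^{-l}$ below the largest, and move to the next layer. After the last layer, play any survivor.

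The response $2\varsigma r_t$ has mean $\theta^\top(z-z')$ and sub-Gaussian noise of scale $O(1+M+\sigma)$. Condition on all contexts and action sets, and generate signs and noise independently for each round and layer. The regressors of layer $l$ depend only on the randomness of lower layers. A fixed-design tail bound and a union bound then show that, with probability at least $1-1/T$, all estimated differences have error at most $\alpha\|z-z'\|_{V_l^{-1}}$.

On this event an optimal action always survives, and actions reaching layer $l$ have gap at most $2^{2-l}$. If layer $l$ receives $n_l$ samples, the elliptical potential inequality gives $n_l4^{-l}\le2\alpha^2d\log(1+4T)$. By Cauchy–Schwarz, $\sum_ln_l2^{2-l}=O(\alpha\sqrt{dT}\log T)$. The remaining rounds and the failure event contribute $O(1)$. ∎

## D Deferred proof of the regret lower bound

Fix $\epsilon$ and set

$$D=\lceil6/\epsilon\rceil,\qquad s=8D^2,\qquad q=\lfloor K/s\rfloor,\qquad k=\lceil\log_2q\rceil,\qquad R=q^{1-3/D}.$$

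Throughout, $q$ is sufficiently large in terms of $\epsilon$ alone, and $o(1)$ refers to $q\to\infty$ with $\epsilon$ fixed.

By Lemma F.1, there is a progression-free set $\mathcal B$ of integers in $[0,(q-1)/2]$ with size $m=q^{1-o(1)}$. Sums of two elements lie in $[0,q-1]$, so for elements of $\mathcal B$,

$$\beta'+\beta''\equiv2\beta\pmod q\quad\Longrightarrow\quad\beta=\beta'=\beta''.\tag{3}$$

Put $p=(m/q)^s(k+1)^{-s}$, and note that $p=q^{-o(1)}$.

### D.1 A signal with prescribed signs and small correlations

For $v\in\{0,\dots,k\}^s$, let $H(v)=\sum_{i=1}^s(-s)^{v_i}$. The terms of largest magnitude outweigh all the others, so

$$(-1)^{\max v}H(v)\ge1.\tag{4}$$

The next two lemmas are proved in Appendix E.

**Lemma D.1.** *There is a function $F=F_0+F_1$ on $\{0,\dots,k\}^s$ such that:*

1. *$|F|\le1$, $F(0)=1/2$, and $(-1)^{\max v}F(v)\ge0$ for all $v$;*
2. *$|F_0|\le1$, and $F_0$ is orthogonal, under the uniform distribution, to every function of at most $D$ coordinates;*
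3. *$|F_1|\le1/q$.*

Let $h=(h_{i,\beta})_{i\in[s],\beta\in\mathcal B}$ be a table of independent uniform entries in $\{0,\dots,k\}$. For $\boldsymbol\beta\in\mathcal B^s$, write $h_{\boldsymbol\beta}=(h_{1,\beta_1},\dots,h_{s,\beta_s})$. Let $R'=R/(R-1)$.

**Lemma D.2.** *For every real function $L$ of $h$, and uniform $\boldsymbol\beta\in\mathcal B^s$,*

$$\Big(\mathbb E_{\boldsymbol\beta}\big(\mathbb E_h[L(h)F(h_{\boldsymbol\beta})]\big)^2\Big)^{1/2}\le\frac2q\,\|L\|_{R'}.$$

### D.2 One block of the environment

A block uses $sq$ coordinates, indexed by $[s]\times\mathbb Z_q$. It is designed for $n\ge q$ rounds, with signal size $\Delta>0$ given by

$$n\Delta^2=q^{2-5/D}.\tag{5}$$

**Actions.** In each round, draw $c$ uniformly from $\mathbb Z_q^s$. Call $j\in\mathbb Z_q$ *listed* if there is $\boldsymbol\beta\in\mathcal B^s$ with $j\equiv c_i+2\beta_i$ for every $i$. This vector is then unique, and we denote it by $\boldsymbol\beta(c,j)$. A fixed $j$ is listed with probability $(m/q)^s$. Conditionally on that event, $\boldsymbol\beta(c,j)$ is uniform on $\mathcal B^s$.

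Label the actions $0,\dots,N-1$. A listed action $j$ has the vector

$$z(c,j)=\sum_{i=1}^s\mathbf e_{(i,\;j-\beta_i(c,j))}.$$

All other actions have the zero vector. At most $m<q$ actions are listed, so a zero vector is always available.

**Treatment effect.** The hidden parameters are $h$ and an independent uniform $W\in\mathbb Z_q$. Set

$$\theta_{(i,\;W-\beta)}=4\Delta(-s)^{h_{i,\beta}}\qquad(i\in[s],\ \beta\in\mathcal B),$$

and set all other coordinates to zero. The score $u(c,j)=\theta^\top z(c,j)$ satisfies $|u|\le4\Delta s^{k+1}$. We assume $|u|\le1$ for now, and verify this in Appendix D.4.

**Lemma D.3.** *If $W$ is listed, then $u(c,W)=4\Delta H(h_{\boldsymbol\beta(c,W)})$, and $u(c,j)=0$ for all $j\ne W$.*

*Proof.* The first claim follows from the definitions. For the second, let $j$ be listed, and write $W\equiv c_i+2\beta$ and $j\equiv c_i+2\beta'$. In row $i$, action $j$ uses coordinate $c_i+\beta'$. If this coordinate is in the support of $\theta$, then $c_i+\beta'\equiv c_i+2\beta-\beta''$ for some $\beta''\in\mathcal B$. By (3), $\beta'=\beta$, so $j=W$. ∎

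**Confounder.** Work with signed rewards $y=2r-1$. If $\phi$ is uniform on $\{-M,M\}$, a score $u$ gives the signed mean

$$\gamma_M(u)=g(u+M)+g(u-M)-1=\frac{\sinh u}{\cosh u+\cosh M}.$$

If $\phi=0$, the signed mean is $\gamma_0(u)=\tanh(u/2)$. Both have the sign of $u$. For $|u|\le1$, we have $|\gamma_0(u)|\ge|u|/4$ and $|\gamma_M(u)|\le3|u|e^{-M}$. Define

$$w(c)=\frac{\Delta F(h_{\boldsymbol\beta(c,W)})}{\gamma_0(u(c,W))}\quad\text{if }W\text{ is listed},\qquad w(c)=0\quad\text{otherwise}.$$

By (4) and Lemmas D.1 and D.3, $w(c)\in[0,1]$.

For now, draw the confounder afresh in each round. It equals $0$ with probability $w(c)$, and is uniform on $\{-M,M\}$ otherwise. Appendix D.4 replaces these draws by a fixed function of the context.

By Lemma D.3, the signed mean of action $j$ is

$$\mu_{W,h}(c,j)=\Delta F(h_{\boldsymbol\beta(c,W)})\,\mathbb 1\{j=W\text{ and }W\text{ is listed}\}+(1-w(c))\,\gamma_M(u(c,j)).\tag{6}$$

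Choose $C_\epsilon$ large enough that $M\ge\log(12qs^{k+1})$. The last term in (6) then has magnitude at most $\Delta/q$.

### D.3 The block looks like fair coins

Fix any randomized policy for $n$ rounds of one block. Let $P_W$ be the law of its transcript given $W$, averaged over $h$. Let $P_0$ be the law when all signed rewards are independent fair signs. Let $n_j$ be the number of plays of action $j$.

**Lemma D.4.** $\ \frac1q\sum_{W}\mathrm{TV}(P_W,P_0)\le2q^{-1/D}$.

*Proof.* Fix $W$, and put $n_*=\lceil nq^{-1+1/D}\rceil\le2nq^{-1+1/D}$. Let $\iota_t$ indicate that $W$ was played fewer than $n_*$ times before round $t$. Define the stopped likelihood ratios

$$L_t(h)=\prod_{\tau\le t}\big(1+\iota_\tau y_\tau\mu_{W,h}(c_\tau,j_\tau)\big),\qquad\bar L_t=\mathbb E_hL_t(h).$$

Under $P_0$, these are nonnegative martingales with mean one. All norms below are taken over $h$.

*Step 1: a bound for each table.* By (5) and (6), on every path,

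$$\sum_t\iota_t\mu_{W,h}(c_t,j_t)^2\le2\Delta^2n_*+\frac{2n\Delta^2}{q^2}\le4q^{1-4/D}+2\le\frac R2.$$

The process $L_t(h)^2/\prod_{\tau\le t}(1+\iota_\tau\mu_{W,h}(c_\tau,j_\tau)^2)$ is a $P_0$-martingale with mean one. Therefore $\mathbb E_0\|L_t\|_2^2\le e^{R/2}$.

*Step 2: interpolation.* We have $\|L_t\|_{R'}\le\|L_t\|_1^{1-2/R}\|L_t\|_2^{2/R}$ and $\|L_t\|_1=\bar L_t$. Hölder's inequality and $\mathbb E_0\bar L_t^2\ge1$ give

$$\mathbb E_0\|L_t\|_{R'}^2\le(\mathbb E_0\bar L_t^2)^{1-2/R}(e^{R/2})^{2/R}\le e\,\mathbb E_0\bar L_t^2.\tag{7}$$

*Step 3: the mixture barely moves.* Whichever action is chosen, (6) implies

$$|\bar L_t-\bar L_{t-1}|\le\Delta\,\mathbb 1\{W\text{ is listed}\}\,\big|\mathbb E_h[L_{t-1}(h)F(h_{\boldsymbol\beta(c_t,W)})]\big|+\frac\Delta q\bar L_{t-1}.$$

The vector $c_t$ is independent of the past. By Lemma D.2, the conditional root mean square of the right side is at most $3\Delta\|L_{t-1}\|_{R'}/q$. Orthogonality of martingale increments and (7) yield

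$$\mathbb E_0\bar L_t^2\le\big(1+9e\Delta^2/q^2\big)\,\mathbb E_0\bar L_{t-1}^2.$$

Using (5), we conclude that

$$\mathbb E_0|\bar L_n-1|\le\big(\exp(9e\,q^{-5/D})-1\big)^{1/2}\le q^{-1/D}.$$

*Step 4: removing the stopping rule.* On $\{n_W<n_*\}$, the ratio $dP_W/dP_0$ equals $\bar L_n$. Hence

$$\mathrm{TV}(P_W,P_0)=\mathbb E_0\Big(1-\frac{dP_W}{dP_0}\Big)_+\le q^{-1/D}+P_0(n_W\ge n_*).$$

At most $n/n_*\le q^{1-1/D}$ actions can be played $n_*$ times. Averaging over $W$ completes the proof. ∎

**Lemma D.5.** *Averaged over $(W,h)$, the expected regret in $n$ rounds of one block is at least $p\Delta n/8$.*

*Proof.* Call a round *favorable* if $W$ is listed and $h_{\boldsymbol\beta(c_t,W)}=0$. Each round is favorable with probability $p$. In a favorable round, (6) gives action $W$ a signed mean of at least $\Delta/2$, and all other actions a signed mean of zero. Missing $W$ therefore costs at least $\Delta/4$ in expected reward.

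By Lemma D.4, $\mathbb E[n_W]\le n/q+2nq^{-1/D}$. This is at most $pn/2$, since $p=q^{-o(1)}$. The expected regret is at least $(\Delta/4)(pn-\mathbb E[n_W])\ge p\Delta n/8$. ∎

### D.4 Putting everything together

*Proof of Theorem 3.3.* Place $\lfloor d_a/(sq)\rfloor$ disjoint blocks in each row of $\Theta$, and set the unused entries to zero. The total number $G$ of blocks satisfies $d/(2K)\le G\le d/q$. Give the blocks independent parameters $(W,h)$. Set $n=\lfloor T/(2G)\rfloor$ and define $\Delta$ by (5). The condition on $T$ ensures that $n\ge T/(4G)\ge q$.

*Contexts and norms.* In each round, independently and uniformly draw a block $b$, a vector $c\in\mathbb Z_q^s$, and a serial number $\upsilon\in[T^4]$. Fix an injective map $\xi=\xi(b,c,\upsilon)$ into $[1/2,1]$. If block $b$ lies in row $i$ of $\Theta$, the context is $x=\xi\mathbf e_i$. Action $j$ has embedding $z(c,j)/(2\xi\sqrt s)$, placed in the columns of that block. This distribution does not depend on the hidden parameters, and all contexts and embeddings have norm at most one.

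Fill each block of $\Theta$ with $2\sqrt s\,\theta$, using that block's vector $\theta$. Then $x^\top\Theta a^j=u(c,j)$. Since $\Delta^2\le4Gq^2/T\le4dq/T$,

$$\|\Theta\|_F^2\le64d\,s^{2k+1}\Delta^2\le\frac{256\,d^2q\,s^{2k+1}}T\le1.$$

The last step holds for large $C_\epsilon$, because $s^{2k+1}\le s^3q^{2\log_2s}$. Thus Assumption 2.3 holds, and so does $|u|\le1$.

*Summing over blocks.* By Chebyshev's inequality, a given block appears at least $n$ times with probability at least $1-4G/T\ge1/2$. Condition on the sequence of blocks, and consider the first $n$ appearances of such a block. The other blocks and the serial numbers can be simulated without knowing its parameters. The agent therefore induces a randomized policy for this block, and Lemma D.5 applies.

Regret is nonnegative in every round, so the total expected regret is at least

$$\frac G2\cdot\frac{p\Delta n}8\ge\frac p{32}\,q^{1-5/(2D)}\sqrt{GT}\ge K^{1/2-5/(2D)-o(1)}\sqrt{dT}\ge2K^{1/2-\epsilon}\sqrt{dT}.$$

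*A fixed confounder.* Before the interaction, draw $\phi(x)$ independently for each of the finitely many possible contexts, from the distribution specified in Appendix D.2. This process can be coupled with the process of fresh draws until a serial number repeats. A repetition has probability at most $T^{-2}$, so the expected regret changes by at most one.

The regret averaged over $(\Theta,\phi)$ is thus at least $K^{1/2-\epsilon}\sqrt{dT}$. Some fixed pair has at least the average regret, and it satisfies Assumption 2.1. ∎

### D.5 Deferred proofs of the corollaries

*Proof of Corollary 3.4.* Use the same contexts and the same $\Theta$. Set $\psi=\Delta F(h_{\boldsymbol\beta(c,W)})/u(c,W)$ when $W$ is listed, and $\psi=0$ otherwise. Then $\psi\in[0,1]$, and the mean reward is (6) without its last term. The proofs of Lemmas D.4 and D.5 and the sum over blocks apply unchanged. ∎

*Proof of Corollary 3.5.* Take $K=d$. Use a single block for all $n=\lceil d^{2-\epsilon}/\delta^2\rceil$ rounds, with serial numbers in $[n^4]$. By (5), $\delta d^{\epsilon/12-o(1)}\le\Delta\le d\delta$. Thus $\|\Theta\|_F^2\le64d^3s^{2k+1}\delta^2\le1$ for large $C_\epsilon$.

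By Chebyshev's inequality, with probability $1-o(1)$ every row of $h$ has at least $m/(2(k+1))$ zeros. For such a table, the uplift averaged over $\phi$ is at least $2^{-s}p\Delta/4\ge2\delta$. Its variance over $\phi$ is at most $n^{-4}$, and $\delta\ge n^{-1/2}$. The random environment therefore has uplift at least $\delta$ with probability $1-o(1)$.

By Lemma D.4 and the coupling above, the transcript of any experiment with at most $n$ rounds is within $o(1)$ in total variation of its law under $\Theta=0$ and $\phi=0$. A valid test would reject with probability at least $2/3-o(1)$ under the first law, and at most $1/3$ under the second. This is impossible for large $d$. ∎

## E Deferred proofs of technical lemmas

### E.1 Proof of Lemma D.1

*An extrapolation formula.* Take the nodes $z_0=1$ and $z_i=8i^2$ for $i\in[D]$. All are at most $s$. For every polynomial $P$ of degree at most $D$, Lagrange's formula gives

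$$P(0)=\sum_{i=0}^D\lambda_iP(z_i),\qquad\lambda_i=\prod_{j\ne i}\frac{z_j}{z_j-z_i}.$$

Here $\lambda_0>0$, and for $i\ge1$,

$$|\lambda_i|=\frac1{8i^2-1}\cdot\frac{2(D!)^2}{(D-i)!\,(D+i)!}\le\frac2{7i^2}.$$

The negative coefficients thus have total magnitude at most $\pi^2/21<1/2$. Since $\sum_i\lambda_i=1$, the positive coefficients sum to at most $3/2$.

*Moving mass up one level.* For signed measures on $\{0,\dots,k\}^s$, write $\nu\simeq\nu'$ if they give the same integral to every function of at most $D$ coordinates. Let $U_{l,z}$ be the Markov kernel that overwrites a uniformly random set of $z$ coordinates with the value $l$.

The integral of a function of at most $D$ coordinates against $U_{l,z}\nu$ is a polynomial in $z$ of degree at most $D$. This is the symmetrization of Minsky & Papert (1969): the function is multilinear in at most $D$ overwrite indicators, and a product of $j$ distinct indicators has mean $\binom zj/\binom sj$.

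Define $U_l^\pm=\sum_i\max\{\pm\lambda_i,0\}\,U_{l,z_i}$. Since $U_{l,0}$ is the identity, the extrapolation formula gives

$$\nu\simeq U_l^+\nu-U_l^-\nu.$$

*Telescoping.* Let $\alpha_0=\nu_0$ be the unit mass at $0$. For $l\in[k]$, set $\alpha_l=U_l^+\nu_{l-1}$ and $\nu_l=U_l^-\nu_{l-1}$. These measures are nonnegative and supported on $\{v:\max v=l\}$. Their total masses are at most $3/2$ and $2^{-l}$, respectively. Since $\alpha_l\simeq\nu_l+\nu_{l-1}$ for $l\ge1$,

$$\sum_{l=0}^k(-1)^l\alpha_l\simeq(-1)^k\nu_k.$$

Identify each measure with its mass function, and put

$$F=\frac12\sum_{l=0}^k(-1)^l\alpha_l,\qquad F_1=\frac12(-1)^k\nu_k,\qquad F_0=F-F_1.$$

The supports of the $\alpha_l$ are disjoint. Hence $F$ has the required signs, $F(0)=1/2$, and $|F|\le3/4$. Moreover, $|F_1|\le2^{-k-1}\le\min\{1/q,1/4\}$, so $|F_0|\le1$. Finally, $F_0\simeq0$ is the required orthogonality. ∎

### E.2 Proof of Lemma D.2

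By duality in $\boldsymbol\beta$ and Hölder's inequality in $h$, it suffices to show that

$$\big\|\mathbb E_{\boldsymbol\beta}[\chi(\boldsymbol\beta)F(h_{\boldsymbol\beta})]\big\|_R\le2/q\qquad\text{whenever }\mathbb E\chi^2\le1.$$

The term $F_1$ contributes at most $1/q$.

For $F_0$, use the Hoeffding decomposition

$$F_0=\sum_{S\subseteq[s]}F^S,\qquad F^S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E[F_0\mid v_{S'}].$$

Each $F^S$ depends only on the coordinates in $S$, has mean zero in each of them, and satisfies $|F^S|\le2^{|S|}$. By Lemma D.1, $F^S=0$ when $|S|\le D$. With $\chi_S=\mathbb E[\chi\mid\boldsymbol\beta_S]$, the contribution of $S$ is

$$X_S=m^{-|S|}\sum_{\boldsymbol\beta_S\in\mathcal B^S}\chi_S(\boldsymbol\beta_S)\,F^S\big((h_{i,\beta_i})_{i\in S}\big).$$

Choose a row $i\in S$ and group the terms by $\beta_i$. Given the other rows of $h$, the $m$ groups are independent and centered, because each involves row $i$ only through its own entry $h_{i,\beta_i}$. They are therefore martingale differences, and Lemma F.2 applies. Repeating this within each group, for each remaining row of $S$, gives

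$$\|X_S\|_R^2\le R^{|S|}\,m^{-2|S|}\,4^{|S|}\sum_{\boldsymbol\beta_S}\chi_S(\boldsymbol\beta_S)^2\le(4R/m)^{|S|}.$$

For large $q$, we have $R\ge2$ and $4R/m\le q^{-2/D}$. Hence

$$\sum_{|S|>D}\|X_S\|_R\le2^sq^{-1-1/D}\le1/q.\qquad∎$$

## F Helper lemmas

**Lemma F.1 (Behrend, 1946).** *There is a universal $C$ such that, for every $n\ge2$, the set $\{0,\dots,n-1\}$ has a subset of size at least $ne^{-C\sqrt{\log n}}$ that contains no nonconstant three-term arithmetic progression.*

**Lemma F.2 (Rio, 2009).** *If $R\ge2$ and $X_1,\dots,X_m$ are martingale differences in $L^R$, then $\|\sum_iX_i\|_{L^R}^2\le(R-1)\sum_i\|X_i\|_{L^R}^2$.*

**Lemma F.3 (Kiefer & Wolfowitz, 1960).** *For every finite nonempty family $z_j\in\mathbb R^{d_a}$, there is a distribution $\lambda$ on its indices such that $(v^\top z_j)^2\le d_a\,\mathbb E_{i\sim\lambda}(v^\top z_i)^2$ for all $j$ and all $v\in\mathbb R^{d_a}$.*
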